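# Rate barriers for interval inclusion functions at nondegenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The natural interval extension converges linearly and the centered form quadratically. We determine when a better formula for the same function can converge faster near an interior local minimizer with positive definite Hessian. The formulas may have any fixed length and may use any continuous operations definable in an o-minimal structure, for example minimum, maximum, roots, exponentials and logarithms. Their constants may depend arbitrarily on the center of the box, but on nothing else about the box. If the Hessian is not diagonal, no such formula made of interval arithmetic and unary operations has a rate above two, and none with fixed constants has a rate above one. If the Hessian couples at least three variables, the same holds when all definable binary operations are admitted. The pattern stops there. With one explicit ternary operation, every strictly convex quadratic in $n$ variables has an expression of length $n^{O(n)}$ whose natural interval extension is exact on every box. For functions with Lipschitzian Hessian, this gives a centered form in every dimension that has rate three wherever the Hessian is positive definite.

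**Keywords** Global optimization · Interval analysis · Rate of convergence · Centered forms · Single-use expressions · O-minimal structures

## 1 Introduction

Geometric branch-and-bound methods minimize a function $f$ over a box $X\subset\mathbb R^n$ by calculating lower bounds on subboxes. Schöbel and Scholz (2010) measure the quality of these bounds by a rate of convergence. Under Lipschitz assumptions, Scholz (2012) proved that the natural interval extension has rate one and the centered form has rate two. He gave examples in which these particular formulas do no better, and remarked that his construction does not extend to arbitrary rates. Higher rates matter most near minimizers, where undiscarded boxes accumulate, see Du and Kearfott (1994).

An interval bound depends on how the function is written, so examples for one formula leave the main question open: can *some* formula do better? Alefeld asked whether an order above two can be reached in general, see Alefeld and Mayer (2000) and Hertling (2002). Hertling gave a negative answer for formulas using only $+,-,\cdot,/$. Interval libraries contain more operations, and this matters. In one variable, completing the square in the Taylor polynomial already gives cubic convergence.

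The closest result for larger libraries is due to Nguyen et al. (1997). They showed that *smooth* schemes of unary and binary operations cannot in general produce exact ranges, and the idea of locating the obstruction at a stationary point comes from their work. See also Kosheleva et al. (2017) for polynomials without an exact expression. Higher orders are attained by Cornelius and Lohner (1984), Hormann et al. (2023) and Zhang et al. (2026). These methods call a separate algorithm for the range of a polynomial, which computes with the endpoints of the box as real numbers.

We treat interval formulas with arbitrary o-minimal operations, smooth or not, whose constants depend only on the center of the box. Let $x^*$ be an interior local minimizer with positive definite Hessian, and let $\kappa$ be the size of the largest irreducible block of this Hessian. We prove the following.

1. If $\kappa\ge2$, then with interval arithmetic and unary operations no centered form has a rate above two, and no natural interval extension has a rate above one (Theorem 5).
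2. If $\kappa\ge3$, both barriers persist when all definable binary operations are added (Theorem 7).
3. One ternary operation gives exact expressions for all strictly convex quadratics (Theorem 9). If the Hessian of $f$ is Lipschitzian, it gives a centered form of rate three near $x^*$, whatever $n$ and $\kappa$ are (Theorem 10).

The barriers thus apply to every objective function with such a minimizer, and the conditions on $\kappa$ cannot be weakened. Baumann's form and other methods that use the endpoints as real numbers lie outside our class. The expressions in the third statement are too long to be practical.

Sections 2 and 3 fix the classes of interval functions and bounding operations. The results are proved in Sect. 4 and applied to benchmark problems in Sect. 5. Section 6 discusses their scope.

## 2 Interval analysis

**Notation 1** Intervals are compact and written $Z=[Z^L,Z^R]$. A box $Y=Y_1\times\dots\times Y_n$ has center $c(Y)$ and Euclidean diameter $\delta(Y)$. The range of $f$ on $Y$ is $f(Y)$.

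We fix an o-minimal expansion of the real field, and *definable* means definable in it with real parameters. The reader may think of $\mathbb R_{\mathrm{an,exp}}$, see van den Dries and Miller (1994). This structure contains all semialgebraic functions, $\exp$, $\log$, $\arctan$, and the restrictions of $\sin$ and $\cos$ to bounded intervals. We use the following facts from van den Dries (1998).

- Sets and functions obtained from definable ones by first-order formulas are definable. This includes limits, infima and derivatives.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Every definable family of nonempty sets has a definable selection.
- A definable set without interior is nowhere dense. Dimension is additive over fibers, and $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$.
- A definable function on an open set is $C^3$ outside a nowhere dense definable set.
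- The sets in a definable family have a bounded number of connected components.

A statement holds at *generic* points if it holds outside a nowhere dense definable set. The next lemma collects standard consequences. Part (d) is a special case of Thom's condition, see Loi (1997).

**Lemma 1** *Let $U\subset\mathbb R^m$ be open and definable, and let $Z\subset U\times(0,1)$ and $\varphi:U\times(0,1)\to\mathbb R$ be definable. For generic $x_0\in U$ there are a ball $V$ around $x_0$ and $\varepsilon_0>0$ with the following properties.*

*(a) $V\times(0,\varepsilon_0)$ is contained in $Z$ or disjoint from $Z$.*

*(b) $\varphi$ is $C^3$ on $V\times(0,\varepsilon_0)$ and extends continuously to $\varepsilon=0$ as a map into $[-\infty,\infty]$. On $V$, the limit $\varphi_0$ is identically zero, identically infinite, or finite and nowhere zero.*

*(c) If $\varphi_0$ is finite, the $x$-derivatives of $\varphi$ up to order three converge uniformly on $V$ to those of $\varphi_0$.*

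*(d) If $m=1$, $\varphi>0$ and $\varphi_0=0$, then $\partial_x\varphi/\partial_\varepsilon\varphi\to0$ uniformly on $V$.*

*Proof* The boundary of $Z$ in $U\times(0,1)$ has dimension at most $m$. Its closure therefore meets $U\times\{0\}$ in dimension less than $m$. This gives (a), and with it the smoothness in (b).

Compose $\varphi$ with $t\mapsto t/(1+|t|)$ to make it bounded. Closing its graph adds a set of dimension at most $m$, so the set of cluster values at $(x,0)$ is finite for generic $x$. This set is also connected, since $\varphi$ is continuous on $V\times(0,\varepsilon_0)$. Hence it is one point, and (b) follows. For (c), apply (b) to the derivatives and use the mean value theorem.

In (d), the sign of $\partial_\varepsilon\varphi$ is constant by (a), and it must be positive. The inverse function $\varepsilon=\chi(x,r)$ of $r=\varphi(x,\varepsilon)$ tends to zero with $r$. By (c), so does $\partial_x\chi=-\partial_x\varphi/\partial_\varepsilon\varphi$. □

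**Definition 2** An ***operation*** of arity $k$ is a definable family of continuous real functions on subsets of $\mathbb R^k$, indexed by a parameter vector $\theta$. Applied to $k$ intervals whose product lies in its domain, it returns the exact range.

**Definition 3** An ***interval function*** $F(Y;\theta)$ is given by a finite list of intervals, the last of which is its value. Each member is one of $Y_1,\dots,Y_n$, a constant interval whose endpoints are components of $\theta$, or the result of an operation applied to earlier members.

We call $F$ ***standard*** if it uses only $+,-,\cdot,/,\min,\max$ and unary operations. We call it ***binary*** if all its operations have arity at most two.

The standard interval functions are those of Scholz (2012), with definable unary operations. Reading a real expression as an interval function gives its *natural interval extension*. This encloses the range, and it equals the range for a *single-use expression*, in which every variable occurs at most once, see Neumaier (1990).

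An endpoint produced by a binary operation depends on four earlier endpoints. Locally, only two of them matter.

**Lemma 2** *Let $Y(\xi,\tau)$ be a definable family of boxes on an open set of pairs $(\xi,\tau)$, such that all $Y_i^L$ and $-Y_i^R$ are nondecreasing in the vector $\xi$. Let $\theta(\tau)$ be definable, and let $F$ be binary and defined on this family. List the left endpoints and the negated right endpoints of the members of $F$, in their order, as $g_1,\dots,g_N$ with $g_N=F^L$. At generic $(\xi,\tau)$ the gradients with respect to $\xi$ satisfy the following.*

*(a) All $\nabla g_k$ are nonnegative. If $g_k$ is produced by an operation and $\nabla g_k\neq0$, then $\nabla g_k$ is a nonnegative combination of two nonzero gradients $\nabla g_i,\nabla g_j$ with $i,j<k$, where $i=j$ is allowed.*

*(b) If $F$ is standard, then either $i=j$, or $g_k$ locally equals one of $\pm g_i\pm g_j$, $\pm g_ig_j$, $\pm g_i/g_j$.*

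*Proof* Exact ranges are monotone under inclusion, so every $g_k$ is nondecreasing in $\xi$. Near a generic point all $g_k$ are $C^1$, and each gradient vanishes everywhere or nowhere. Each interval is degenerate everywhere or nowhere, and in the degenerate case it is locally constant in $\xi$ by monotonicity.

The number $g_k$ is the minimum of $\pm op$ over the product of the operand intervals. Fix a minimizer. Call an endpoint of an operand *binding* if it has nonzero gradient and equals the corresponding coordinate of the minimizer. Each operand has at most one binding endpoint.

Suppose that $\langle\nabla g_i,h\rangle<0$ for all binding $g_i$. Then the minimizer remains feasible at $\xi+th$ for small $t>0$, and so $\langle\nabla g_k,h\rangle\le0$. The vector $h=-(1,\dots,1)$ satisfies the strict inequalities, so the implication also holds with weak inequalities. Farkas' lemma gives (a).

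For (b), a unary operation has at most one binding endpoint. An endpoint of a minimum or maximum coincides near a generic point with an earlier endpoint. An endpoint of an arithmetic operation coincides near a generic point with the value at a fixed corner, which we take as the minimizer above. □

## 3 Bounding operations

The following notion is from Schöbel and Scholz (2010). We allow real exponents.

**Definition 4** A ***bounding operation*** assigns to every box $Y\subseteq X$ a number $LB(Y)\le\min_Yf$ and a point $P(Y)\in Y$. It has the ***rate of convergence*** $p$ if, for some $C>0$ and all $Y\subseteq X$,

$$f(P(Y))-LB(Y)\le C\cdot\delta(Y)^p .$$

Whatever $P(Y)$ is, the left-hand side is at least the *gap*

$$\Delta(Y)=\min_Yf-LB(Y).$$

**Definition 5** A ***centered form*** of $f$ consists of an interval function $F$ and an arbitrary map $c\mapsto\theta(c)$ such that

$$f(Y)\subseteq F\bigl(Y;\theta(c(Y))\bigr)\quad\text{for all boxes }Y\subseteq X .$$

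Its lower bound $LB(Y)$ is the left endpoint of this interval. The form is ***fixed*** if $\theta$ is constant.

Neither $f$ nor the map $\theta$ has to be definable.

*Example 1* The natural interval extension of any representation of $f$ is a fixed form. The usual form

$$f(c)+\sum_{k=1}^nG_k(Y)\cdot(Y_k-c_k),$$

where $G_k$ is a natural interval extension of $\partial_kf$, is a centered form with $\theta(c)=(c,f(c))$. So are Taylor forms of every degree. Their polynomial part may be rewritten in any way, for instance using eigenvectors of the Hessian at $c$. The form of Baumann (1988) is not included, because its expansion point depends on the endpoints of $Y$.

**Definition 6** An interior point $x^*$ of $X$ is a ***nondegenerate minimizer*** if $f$ is $C^2$ near $x^*$, $\nabla f(x^*)=0$, and $H=\nabla^2f(x^*)$ is positive definite. The graph of $H$ joins $i\ne j$ when $H_{ij}\neq0$. We write $\kappa(H)$ for the number of vertices in its largest connected component.

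The two barriers are the following statements about a form.

**(B1)** There is no $p>1$ such that $\Delta(Y)\le C\cdot\delta(Y)^p$ for some $C$ and all boxes in some neighborhood of $x^*$.

**(B2)** There is $\gamma>0$ such that, for every small $\tau>0$, some box $Y$ within distance $\tau/\gamma$ of $x^*$, with all side lengths in $[\gamma\tau,\tau/\gamma]$, has $\Delta(Y)\ge\gamma\tau^2$.

They exclude all rates above one and above two, respectively.

## 4 Interval inclusion functions

### 4.1 Limit schemes

We first magnify a form at $x^*$ and keep only the limiting directions of its gradients.

**Definition 7** Let $A$ be a positive definite $m\times m$ matrix and let $U=\{a\in(-1,1)^m:Aa>0\}$. A ***limit scheme*** for $A$ consists of definable functions $g_1(a,\tau),\dots,g_N(a,\tau)$, for $a\in U$ and small $\tau>0$, and a set of *active* indices depending definably on $a$. For generic $a$ we require the following.

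- **(S1)** For active $k$, the limit $\nu_k(a)=\lim_{\tau\to0}\nabla_ag_k/\|\nabla_ag_k\|_1$ exists and is nonnegative.
- **(S2)** For active $k$, the vector $\nu_k(a)$ is a unit coordinate vector or a convex combination of $\nu_i(a)$ and $\nu_j(a)$ for active $i,j<k$. These *parents* are chosen definably.
- **(S3)** $N$ is active, and $\nu_N(a)$ is a positive multiple of $Aa$.

Near a generic point, the active indices and their parents are constant. By Lemma 1, the convergence in (S1) is uniform there, together with three derivatives.

We also need the curvature of a planar web, see Blaschke and Bol (1938). Given three pairwise independent $C^2$ one-forms in the plane, rescale them so that $\omega_3=\omega_1+\omega_2$. There is a unique one-form $\eta$ with $d\omega_i=\eta\wedge\omega_i$ for all $i$. A common factor $\mu$ changes $\eta$ by $d\log|\mu|$. Hence the *curvature* $d\eta$ depends only on the three direction fields. It is continuous under $C^2$ convergence to three distinct fields. For local coordinates $u,v$ and the forms $du$, $dv$, $dv-M(u,v)\,du$, we may take

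$$\eta=\frac{M_v}{M}\,dv. \tag{1}$$

A limit scheme with $m=2$ is ***flat*** if the curvature of $\nu_i,\nu_j,\nu_k$ vanishes at generic points at which $\nu_k$ and the vectors of its parents are distinct.

**Lemma 3** *Let $x^*$ be a nondegenerate minimizer with Hessian $H$. Let the $m$ columns of $D$ be nonzero multiples of distinct coordinate vectors of $\mathbb R^n$, and put $A=D^THD$. If (B2) fails for a binary centered form, or (B1) fails for a binary fixed form, then $A$ has a limit scheme. If the form is standard and $m=2$, the scheme is flat.*

*Proof* *Failure of (B2).* Let $W$ be the box with factor $\{0\}$ in the $m$ chosen coordinates and $[-1,1]$ in the others. For $a\in U$ and $0\le\lambda\le1$ put

$$Y(a,\tau,\lambda)=x^*+\tau\Bigl(D\prod_{i=1}^m[a_i,4-a_i]+\lambda W\Bigr).$$

The center of this box depends only on $\tau$. Since $Aa>0$, the point $a$ minimizes $z^TAz$ over $\prod[a_i,4-a_i]$. Taylor's theorem gives, uniformly in $a$,

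$$\tau^{-2}\Bigl(\min_{Y(a,\tau,\lambda)}f-f(x^*)\Bigr)=\tfrac12a^TAa+O(\lambda)+o(1). \tag{2}$$

Let $e(\tau)$ be the minimum of $1$ and

$$\inf_{\theta,\lambda}\ \sup_{a\in U}\ \Bigl|\tau^{-2}\bigl(F(Y(a,\tau,\lambda);\theta)^L-f(x^*)\bigr)-\tfrac12a^TAa\Bigr|,$$

where the infimum is over the pairs for which $F$ is defined on all these boxes. Here $f$ enters only through constants. So $e$ is definable and has a limit $e_0$ at zero.

Suppose $e_0>0$. Fix a small $\lambda>0$ and use the parameter that the form assigns to the common center. By (2), for every small $\tau$ some $a$ gives $\Delta\ge e_0\tau^2/2$, which is (B2). Hence $e_0=0$.

Choose $\theta(\tau)$ and $\lambda(\tau)$ definably so that the supremum tends to zero, and apply Lemma 2 with $\xi=a$. Call $k$ active if $\nabla g_k\ne0$ for small $\tau$. The nonzero gradients of input endpoints are positive multiples of coordinate vectors. Thus Lemmas 2 and 1(a) give (S1) and (S2), and Lemma 1(c) gives (S3).

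*Failure of (B1).* Suppose that $\Delta\le C\delta^p$ near $x^*$ with $p>1$. Boxes consisting of one point show that $f$ is definable near $x^*$. Choose an integer $K$ with $K(p-1)\ge2$. Apply Lemma 2, with $\xi=(a,-b)$, to the boxes

$$x^*+\tau D\prod_{i=1}^m[a_i,b_i],\qquad a\in U,\quad b=a+\tau^Ks,\quad s\in(0,1)^m .$$

Put $f_\tau(a)=\tau^{-2}(f(x^*+\tau Da)-f(x^*))$ and $G=\tau^{-2}(g_N-f(x^*))$. We have $\nabla f_\tau(a)\to Aa$ locally uniformly. So, for fixed $(a,s)$ and small $\tau$, the minimum of $f_\tau$ over $\prod[a_i,b_i]$ is attained at $a$. Therefore

$$\tau^{-K}\bigl(G-f_\tau(a)\bigr)=O\bigl(\tau^{K(p-1)+p-2}\bigr)\to0 .$$

Differentiating with respect to $s$ and $a$ by Lemma 1(c), we obtain $\nabla_\xi G\to(Aa,0)$ for generic $(a,s)$.

Call $k$ active if its normalized $\xi$-gradient tends to a vector of the form $(\nu,0)$. If such a vector is a convex combination of two nonnegative vectors, then both have this form or it equals one of them. Hence the parents of an active index can be chosen active. Moreover, the normalized gradient of $g_k$ as a function of $a$, with $s$ held fixed, tends to $\nu$. Fixing a generic $s$ gives a limit scheme.

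*Flatness.* Let $F$ be standard, let $m=2$, and let $\nu_i,\nu_j,\nu_k$ be distinct at a generic point. For small $\tau$, the functions $u=g_i$ and $v=g_j$ are local coordinates. By Lemma 2(b), $dg_k$ is a multiple of $dv-M\,du$ with $M=\pm1$ or $M=\pm v/u$. The form (1) is then closed. So the curvature vanishes for small $\tau$, and hence in the limit. □

### 4.2 Standard interval functions

We represent a nonnegative direction in the plane by a number $\rho\in[0,1]$, which stands for $\rho\,dx+(1-\rho)\,dy$. The next lemma says that steps without curvature cannot make the dependence on $x$ fade out along the diagonal.

**Lemma 4** *Let $T=\{(x,y):y\in J,\ 0<x-y<t_0\}$ for an open interval $J$, and let $r>0$. Let $\rho_1,\dots,\rho_N$ be definable functions from subsets of $T$ to $[0,1]$. Assume that, at generic points, each defined $\rho_k$ equals $0$ or $1$, or satisfies $\rho_i\le\rho_k\le\rho_j$ for definably chosen $i,j<k$. Assume also that the curvature of these three fields vanishes at generic points with $\rho_i<\rho_k<\rho_j$ and $\rho_k<r$.*

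*Then $\rho_N$ cannot agree generically with a positive function that tends to zero as $x-y\to0$.*

*Proof* Suppose it does. With $t=x-y$, the field $\rho$ is given by $dy+\rho\,dt$. By Lemma 1 we can shrink $J$ and $t_0$ so that $T$ contains no exceptional points, the parents are constant, and each $\rho_k$ is defined everywhere or nowhere. We may also assume that each defined $\rho_k$ is $C^3$, has bounded $\partial_y\rho_k$, and is of one of three types:

- identically zero;
- bounded away from zero;
- positive and tending uniformly to zero as $t\to0$.

Let $k$ be the first index of the third type. Its parents must be of the first and second type, respectively. After decreasing $t_0$ we have $0=\rho_i<\rho_k<\min\{\rho_j,r\}$. Put

$$E=\frac{\rho_k}{\rho_j-\rho_k},\qquad\omega_1=dy,\qquad\omega_2=E\,(dy+\rho_j\,dt).$$

Then $\omega_1+\omega_2=(1+E)(dy+\rho_k\,dt)$. The equation for $\omega_1$ gives $\eta=\Lambda\,dy$, and the equation for $\omega_2$ becomes

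$$(\partial_t-\rho_j\partial_y)\log E=\partial_y\rho_j-\Lambda\rho_j. \tag{3}$$

Since $d\eta=0$, the continuous function $\Lambda$ depends only on $y$. So the right-hand side of (3) is bounded over compact subintervals of $J$.

Follow a solution of $y'(t)=-\rho_j$ from a sufficiently small $t_1$ down towards $t=0$. It stays in such a subinterval because $|y'|\le1$. By (3), $\log E$ remains bounded along it. This contradicts $E\to0$. □

**Theorem 5** *Let $x^*$ be a nondegenerate minimizer of $f$ whose Hessian is not diagonal. Then every standard centered form satisfies (B2), and every standard fixed form satisfies (B1). In particular, their rates of convergence are at most two and one, respectively, for every choice of $P(Y)$.*

*Proof* Number the coordinates so that $H_{12}\neq0$. Choose the first two coordinates in Lemma 3, with scale factors $-H_{12}/H_{11}$ and $1$. Then $A_{12}=-A_{11}$, and positive definiteness gives $A_{22}>A_{11}$. Hence $U$ contains a strip $T$ as in Lemma 4, with $y>0$.

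If the theorem failed, $A$ would have a flat limit scheme. The first components $\rho_k$ of its vectors $\nu_k$ satisfy the assumptions of Lemma 4. But (S3) gives

$$\rho_N=\frac{A_{11}(x-y)}{(A_{22}-A_{11})\,y}, \tag{4}$$

a contradiction. □

### 4.3 Binary interval functions

A general binary operation can have nonzero curvature. We show that a third coupled variable forces the relevant curvature to disappear under a second magnification.

**Lemma 6** *Let $A$ be a positive definite $3\times3$ matrix with $A_{12}=-A_{11}$. Suppose that $A\ell$ is a positive multiple of $(0,0,1)$ for some $\ell=(\ell_1,1,1)$. Then $A$ has no limit scheme.*

*Proof* Assume that it has one. Use coordinates $(z,w)\in\mathbb R\times\mathbb R^2$ with $a=z\ell+(w,0)$. Let $T$ be a strip as in the preceding proof. For $z$ in a suitable interval of small positive numbers and $(x,y)\in T$, the point with $w=\varepsilon(x,y)$ lies in $U$ for all small $\varepsilon>0$.

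Where $k$ is active and $\nu_k\ne(0,0,1)$, define

$$r_k=\frac{\nu_{k,1}}{\nu_{k,1}+\nu_{k,2}},\qquad\rho_k(z,x,y)=\lim_{\varepsilon\to0}r_k\bigl(z,\varepsilon(x,y)\bigr).$$

By (S2), each $r_k$ equals $0$ or $1$ or lies between the values of its parents. If one parent has the vector $(0,0,1)$, then $r_k$ equals the value of the other, which we use twice. By Lemma 1(a), the $\rho_k$ inherit this property at generic points. Also, $\rho_N$ is given by (4).

Put $r=1/(2+2|\ell_1|)$. We claim that the curvature of $\rho_i,\rho_j,\rho_k$ in the variables $(x,y)$ vanishes at generic points with $\rho_i<\rho_k<\rho_j$ and $\rho_k<r$. Fixing a generic $z$ then contradicts Lemma 4.

Suppose instead that these inequalities hold and the curvature is nonzero on $I\times V$, for an open interval $I$ and an open disc $V$. We repeatedly shrink $I$, $V$ and $\varepsilon_0$ by means of Lemma 1. The set

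$$S=\bigcup_{0<\varepsilon<\varepsilon_0}\varepsilon V$$

is open and convex. We may assume that all points of $I\times S$ are generic for the scheme, that the parents of $k$ are constant there, and that $r_i<r_k<r_j$ and $r_k<r$ throughout.

*Step 1: After shrinking, there are definable $C^3$ functions $u,v$ on $I\times S$ whose differentials are positive multiples of $\langle\nu_i,da\rangle$ and $\langle\nu_k,da\rangle$, respectively, and which satisfy*

$$|u-z|\le2\|w\|,\qquad|v-z|\le2\|w\|. \tag{5}$$

Write $\nu=\nu_i$ and $g=g_i$. Since $r_i<r$,

$$\langle\nu,\ell\rangle\ge\nu_1+\nu_2-(1+|\ell_1|)\nu_1\ge\tfrac12(\nu_1+\nu_2)>0,$$

where the subscripts now denote components of $\nu$. So $\langle\nu,da\rangle$ is a positive multiple of $dz+\langle\beta,dw\rangle$ with $\|\beta\|\le2$. On compact subsets of $I\times S$, we have $\partial_zg>0$ for small $\tau$, and $\beta^\tau=\nabla_wg/\partial_zg$ tends uniformly to $\beta$.

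Write $I=(z_0-3h,z_0+3h)$, make the diameter of $S$ less than $h/3$, and fix $w_0\in S$. For $|s-z_0|<2h$, solve $dz=-\langle\beta,dw\rangle$ along the segment from $w_0$ to $w$, starting from $z=s$. The final value $\zeta(s,w)$ is $C^3$ and satisfies $\partial_s\zeta>0$ and $|\zeta-s|\le2h/3$.

The corresponding solutions $\zeta^\tau$ for $\beta^\tau$ converge locally uniformly to $\zeta$. Since $g$ is constant along them, for small $\tau$ the value $\zeta^\tau(s,w)$ is the unique $z\in[s-h,s+h]$ with

$$g(z,w,\tau)=g(s,w_0,\tau).$$

This shows that $\zeta$ is definable. Implicit differentiation and passage to the limit also give $\nabla_w\zeta=-\beta(\zeta,w)$. Thus $\zeta$ is $2$-Lipschitzian in $w$. The limit $\zeta_0(s)=\lim_{w\to0}\zeta(s,w)$ therefore exists, is definable and nondecreasing, and satisfies $|\zeta-\zeta_0|\le2\|w\|$.

For $|z-z_0|<h$, let $s(z,w)$ be the unique solution of $\zeta(s,w)=z$, and put $u=\zeta_0(s(z,w))$. Then $u$ satisfies (5), and $ds$ is a positive multiple of $dz+\langle\beta,dw\rangle$. The function $\zeta_0$ takes only finitely many values at points where it is not $C^3$ or has derivative zero. By (5), we can shrink $I$ and $\varepsilon_0$ so that $u$ avoids these values. This gives $u$, and $v$ is constructed in the same way from $g_k$.

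*Step 2: The third field depends only on $u$ and $v$.*

The vector $\nu_k$ is a proper convex combination of the independent vectors $\nu_i$ and $\nu_j$. So $\omega=\langle\nu_j,da\rangle$ is a multiple of $dv-M\,du$ for a definable function $M>0$. Locally, $\omega$ is a $C^1$ limit of multiples of exact forms. Hence $\omega\wedge d\omega=0$, that is,

$$dM\wedge du\wedge dv=0 .$$

Thus $M$ is constant on each connected component of each fiber of $(u,v)$. The number of components is bounded. Listing the values of $M$ on a fiber in increasing order gives finitely many definable functions of $(u,v)$. After shrinking, $M$ coincides with one of them. We denote it by $M(u,v)$ and extend it by $1$ where it is undefined.

Since $du$ and $dv$ are independent, we may also assume that $v-u$ has a constant nonzero sign. Apply Lemma 1 to $(s,t)\mapsto M(s,s\pm t)$ with this sign. By (5), after shrinking, $(u,v)$ stays in a one-sided neighborhood of the diagonal on which $M$ is $C^3$ and has continuous boundary values $M_0$. These are finite and positive, identically zero, or identically infinite.

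In the last case we interchange $u$ and $v$ and replace $M$ by $1/M$, which leaves the three fields unchanged. So we may assume that $M_0$ is finite. If $M_0=0$, then Lemma 1(d) gives $(M_u+M_v)/M_v\to0$, and we may assume that

$$|M_v|\le2|M_u|. \tag{6}$$

*Step 3: The curvature tends to zero.*

Substitute $w=\varepsilon(x,y)$, and let $d$ now denote the differential in $(x,y)$ only. All limits below are for $\varepsilon\to0$ at generic $(z,x,y)$. The directions of $du$, $dv$ and $dv-M\,du$ tend to three distinct directions. Consequently $M\|du\|/\|dv\|$ has a finite positive limit.

The function $M(u,v)$ tends to $M_0(z)$, which does not depend on $(x,y)$. Lemma 1(c) gives $M_u\,du+M_v\,dv\to0$. The two terms have different limiting directions, so each tends to zero.

Consider $\eta$ from (1). If $M_0>0$, it follows at once that $\eta\to0$. If $M_0=0$, then (6) gives

$$\|\eta\|=\frac{|M_v|\,\|dv\|}{M}=O\bigl(|M_v|\,\|du\|\bigr)=O\bigl(|M_u|\,\|du\|\bigr)\to0 .$$

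In both cases $d\eta\to0$ by Lemma 1(c). But $d\eta$ is the curvature of $r_i,r_j,r_k$ as functions of $(x,y)$, and these converge in $C^2$ to $\rho_i,\rho_j,\rho_k$. So the limiting curvature vanishes at generic points of $I\times V$, contrary to the choice of this set. □

**Theorem 7** *Let $x^*$ be a nondegenerate minimizer of $f$ with $\kappa(H)\ge3$. Then every binary centered form satisfies (B2), and every binary fixed form satisfies (B1). In particular, their rates of convergence are at most two and one, respectively, for every choice of $P(Y)$.*

*Proof* Choose a $3\times3$ principal submatrix $H'$ with connected graph, and let $B=(H')^{-1}$. The graph of $B$ has at least one edge, and that of $H'$ has at least two. So we can number the coordinates such that $B_{23}\ne0$ and $H'_{12}\ne0$. In Lemma 3 use the scale factors

$$-H'_{12}/H'_{11},\qquad1,\qquad B_{33}/B_{23}.$$

Then $A_{12}=-A_{11}$, and the last two entries of the third column of $A^{-1}$ both equal $B_{23}^2/B_{33}>0$. By Lemma 6, $A$ has no limit scheme. Lemma 3 completes the proof. □

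### 4.4 A ternary operation

Theorems 5 and 7 suggest that a block of size $k$ might require operations of arity $k$. This is false. Define

$$\Psi(u,v,w)=\max_{0\le t\le1}\ \bigl((1-t)^2u+2t(1-t)v+t^2w\bigr).$$

Explicitly, $\Psi=(v^2-uw)/(2v-u-w)$ if $v>\max\{u,w\}$, and $\Psi=\max\{u,w\}$ otherwise. The function is continuous, semialgebraic and nondecreasing in each argument. Its interval version therefore costs two real evaluations.

For real numbers $q,\alpha,\beta$, expanding the square gives

$$\Psi(q-\alpha^2,\ q+\alpha\beta,\ q-\beta^2)=q-\min_{0\le t\le1}\bigl((1-t)\alpha-t\beta\bigr)^2. \tag{7}$$

This is at most $q$, with equality if $\alpha\beta\ge0$. We use (7) to assemble a convex quadratic from quadratics of lower rank.

**Definition 8** A vector ***conforms*** to $\sigma\in\{-1,0,1\}^n$ if its $k$th entry is a nonnegative multiple of $\sigma_k$ for every $k$. A ***$\sigma$-expression*** is built by maxima, arithmetic means and $\Psi$ from *leaves*

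$$\gamma+\max\{0,\ell(x)\}^2,$$

where $\gamma\in\mathbb R$ and $\ell$ is an affine single-use expression whose gradient conforms to $\sigma$.

On any box, all leaves attain their minima at a common vertex and their maxima at the opposite vertex. The remaining operations are nondecreasing. Hence the natural interval extension of a $\sigma$-expression is exact.

**Lemma 8** *Let $q(x)=\gamma+\|Bx-e\|^2$ with $\operatorname{rank}B\le d$, where $d\ge1$. For every $\sigma$ there is a $\sigma$-expression $E_\sigma$ such that $E_\sigma\le q$ on $\mathbb R^n$, with equality wherever $\nabla q$ conforms to $\sigma$. Apart from its constants, the expression depends only on $n$ and $d$, and it has at most $(40n^2)^{d-1}$ leaves.*

*Proof* For $d=1$, write $q=\gamma'+\ell^2$, where $\ell$ is nonconstant or zero. If one of $\pm\nabla\ell$ conforms to $\sigma$, take $\gamma'+\max\{0,\pm\ell\}^2$ with that sign. Otherwise take $\gamma'$.

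Let $d\ge2$. Write $y=Bx-e$ and let $b_1,\dots,b_n$ be the columns of $B$, so that $\partial_kq=2\langle b_k,y\rangle$. We form a list of terms. Each is at most $q$ and is built from quadratics of the same kind with rank at most $d-1$.

(i) If $\operatorname{rank}B\le1$, include $q$.

(ii) For each $b_i\ne0$, include $q-\langle b_i,y\rangle^2/\|b_i\|^2$.

(iii) For each pair of independent columns $b_i,b_j$, let $\Pi$ be their span and let $p$ be the orthogonal projection of $y$ onto $\Pi$. The lines in $\Pi$ orthogonal to $b_i$ and $b_j$ bound four sectors. Cut each into five equal subsectors. For a subsector with opening angle $2\phi$, choose orthonormal coordinates $p=(p_1,p_2)$ in which it is $|p_2|\le p_1\tan\phi$. It contains the four vectors

$$w_{1,2}=(\cos\phi,\ \pm\sin\phi),\qquad w_{3,4}=\Bigl(\sqrt{1+\sin^2\phi},\ \pm\sin\phi\Bigr).$$

Since $\Pi$ lies in the range of $B$, the quadratics

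$$q_l=\gamma+\|y-p\|^2+\langle w_l,p\rangle^2,\qquad l=1,\dots,4,$$

have rank at most $d-1$. Include the term $\Psi\bigl(q_1,\frac12(q_3+q_4),q_2\bigr)$.

For $\alpha=p_1\sin\phi-p_2\cos\phi$ and $\beta=p_1\sin\phi+p_2\cos\phi$ we have

$$q_1=q-\alpha^2,\qquad\tfrac12(q_3+q_4)=q+\alpha\beta,\qquad q_2=q-\beta^2 .$$

By (7), the term in (iii) is at most $q$, and it equals $q$ when $p$ lies in the subsector.

*Claim. For every $x$, some term equals $q(x)$ and involves only quadratics whose partial derivatives at $x$ are nonnegative multiples of the corresponding partial derivatives of $q$.*

If $\operatorname{rank}B\le1$, use (i). If $\langle b_i,y\rangle=0$ for a nonzero column, use (ii). Otherwise, for every nonzero column let $n_k=\pm b_k/\|b_k\|$, with the sign for which $\langle n_k,y\rangle>0$. Choose $i$ such that $\langle n_i,y\rangle$ is smallest.

For $n_k\ne n_i$, the two vectors are independent. Let $p^k$ be the projection of $y$ onto their span. In this plane, the inequalities $\langle n_i,\cdot\rangle\ge0$ and $\langle n_k,\cdot\rangle\ge0$ define a sector $W_k$ with opening angle $\psi_k\in(0,\pi)$. Put $R_k=\|p^k\|\sin(\psi_k/2)$. Then, for every vector $y'$,

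$$\langle n_i,y'\rangle\ge0\ \text{ and }\ \|y'-y\|\le R_k\quad\Longrightarrow\quad\langle n_k,y'\rangle\ge0. \tag{8}$$

To see this, measure angles in the plane so that the half-plane $\langle n_i,\cdot\rangle\ge0$ is $[0,\pi]$ and $W_k$ is $[0,\psi_k]$. The angle $\vartheta$ of $p^k$ satisfies $\sin\vartheta\le\sin(\psi_k-\vartheta)$ by the choice of $i$, so $\vartheta\le\psi_k/2$. A point of the half-plane outside $W_k$ therefore makes an angle greater than $\psi_k/2$ with $p^k$, and its distance from $p^k$ exceeds $R_k$. Projecting $y'$ onto the plane proves (8).

Choose $j$ with the smallest $R_j$. Take the term (iii) belonging to a subsector of $W_j$ that contains $p=p^j$. Its value is $q(x)$, and $\phi=\psi_j/10$. Its quadratics satisfy

$$\partial_kq_l(x)=2\langle b_k,y'\rangle,\qquad y'=y-p+\langle w_l,p\rangle w_l .$$

The angle between $w_l$ and $p$ is at most $2\phi<\pi/2$. So $\langle w_l,p\rangle w_l\in W_j$, and hence $\langle n_i,y'\rangle\ge0$. Moreover, $1\le\|w_l\|^2\le1+2\sin^2\phi$, which gives

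$$\|y'-y\|\le\|p\|\,(\sin2\phi+2\sin^2\phi)\le2\sqrt2\,\phi\,\|p\|\le\frac{\psi_j}{\pi}\|p\|\le R_j .$$

By (8), $\langle n_k,y'\rangle\ge0$ for every nonzero column. For zero columns, both partial derivatives vanish. This proves the claim.

Replace every quadratic in the list by its $\sigma$-expression from the induction hypothesis, and let $E_\sigma$ be the maximum of the resulting terms. Monotonicity gives $E_\sigma\le q$. If $\nabla q(x)$ conforms to $\sigma$, so do the gradients in the claim, and therefore $E_\sigma(x)=q(x)$.

Filling unused places in the list with the constant $\gamma$ makes the shape independent of $q$. The number of places is $1+n+40n(n-1)\le40n^2$. □

**Theorem 9** *Every quadratic $q(x)=\gamma+\|Bx-e\|^2$ on $\mathbb R^n$, and in particular every strictly convex quadratic, has a representation whose natural interval extension equals $q(Y)$ for every box $Y$. It uses only sums, constant multiples, squares, maxima and $\Psi$. It has at most $3^n(40n^2)^{n-1}$ leaves, and only its constants depend on $q$.*

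*Proof* Apply Lemma 8 with $d=n$. Every gradient conforms to some $\sigma$, so $q=\max_\sigma E_\sigma$. The extension of each $E_\sigma$ is exact. Hence the right endpoint of the extension of the maximum is $\max_\sigma\max_YE_\sigma=\max_Yq$, and its left endpoint is

$$\max_\sigma\min_YE_\sigma\le\min_Yq .$$

Let $x$ minimize $q$ on $Y$, and let $\sigma$ be the sign vector of $\nabla q(x)$. Then $x_k=Y_k^L$ if $\sigma_k=1$, and $x_k=Y_k^R$ if $\sigma_k=-1$. So $x$ also minimizes $E_\sigma$ on $Y$. Since $E_\sigma(x)=q(x)$, equality holds. □

**Theorem 10** *Let $f$ be twice differentiable on $X$ with Lipschitzian Hessian. There is a centered form, using the standard operations and $\Psi$, whose bounding operation has rate two on $X$ and satisfies*

$$f(P(Y))-LB(Y)\le\frac L{24}\cdot\delta(Y)^3$$

*whenever $\nabla^2f(c(Y))$ is positive definite. Here $L$ is the Lipschitz constant of the Hessian in the spectral norm. For these boxes, the same bound holds for the Hausdorff distance between the enclosure and $f(Y)$.*

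*In particular, the rate is three near every nondegenerate minimizer, and on all of $X$ if $f$ is strongly convex.*

*Proof* Put $\mu(c)=0$ if $\nabla^2f(c)$ is positive definite, and $\mu(c)=1-\lambda_{\min}(\nabla^2f(c))$ otherwise. Let $q_c$ be the quadratic Taylor polynomial of $f$ at $c$ plus $\frac12\mu(c)\|x-c\|^2$. It is strictly convex. Let $Q_c$ be its exact extension from Theorem 9. For $c=c(Y)$ define

$$S=\sum_{k=1}^n(Y_k-c_k)^2,\qquad F=Q_c(Y)+[-1,1]\cdot\Bigl(\frac{\mu(c)}2S+\frac L6S^{3/2}\Bigr).$$

All constants depend only on $c$. Since $S=[0,\delta(Y)^2/4]$, we have $F=q_c(Y)+[-R,R]$ with

$$R=\frac{\mu(c)}8\delta(Y)^2+\frac L{48}\delta(Y)^3 .$$

Taylor's theorem gives $|f-q_c|\le R$ on $Y$. So $F$ encloses $f(Y)$ and exceeds it by at most $2R$ at either end. If $P(Y)$ is the minimizer of $q_c$ on $Y$, then also $f(P(Y))-LB(Y)\le2R$. As $\mu$ is bounded on $X$, all assertions follow. □

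For quadratics we also obtain a converse of the theorem on single-use expressions.

**Corollary 11** *Let $q$ be a strictly convex quadratic with Hessian $H$ whose minimizer lies in the interior of $X$. Admit either the standard operations, with $k=1$, or all binary operations, with $k=2$. Then the following are equivalent.*

1. *$\kappa(H)\le k$.*
2. *$q$ has a single-use expression.*
3. *Some representation of $q$ has an exact natural interval extension on $X$.*
4. *Some fixed form has a rate above one.*
5. *Some centered form has a rate above two.*

*Proof* Under (1), $q$ is a sum of functions of disjoint groups of at most $k$ variables, which gives (2). The theorem on single-use expressions gives (3). Taking a minimizer as $P(Y)$ then gives (4) and (5). Each of these implies (1) by Theorem 5 or Theorem 7. □

## 5 Benchmark problems

The assumptions are easy to check on the test problems of Scholz (2012), with $X=[-10,10]^n$.

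*Example 2* The function *Schwefel 25*,

$$f(x)=(x_1+2x_2-7)^2+(2x_1+x_2-5)^2,$$

has the nondegenerate minimizer $(1,3)$, and $H_{12}=8$. By Theorem 5, no standard rewriting improves the rates one and two of its natural extension and its centered form. By Theorem 9, it has an exact expression using $\Psi$.

*Example 3* The *Rosenbrock* function with $n=3$ has the positive definite Hessian

$$H=\begin{pmatrix}802&-400&0\\-400&1002&-400\\0&-400&200\end{pmatrix}$$

at its minimizer $(1,1,1)$. Since $\kappa(H)=3$, no binary centered form has a rate above two. Theorem 10 gives rate three near the minimizer.

*Example 4* For the planar Weber objective $f(x)=\sum_kw_k\|x-a_k\|_2$, Theorem 5 applies at every nondegenerate minimizer $x^*$ that is not a demand point and satisfies

$$\sum_kw_k\frac{(x_1^*-a_{k,1})(x_2^*-a_{k,2})}{\|x^*-a_k\|_2^3}\ne0 .$$

These statements concern rates and not iteration counts. In Examples 2 and 3 the natural lower bound never falls below the optimal value zero, which is consistent with the short run times that Scholz reports for it.

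## 6 Discussion

At a nondegenerate minimizer with coupled variables, the rates one and two cannot be improved by rewriting with the standard operations. General binary operations can help only if the Hessian splits into blocks of size at most two. Arity three suffices for a cubic centered form near the minimizer in every dimension, provided the Hessian is Lipschitzian.

The negative results have three restrictions. First, the operations must be definable, so arbitrary continuous functions and sines of unbounded arguments are not covered. Second, the constants may depend only on the center. Some restriction of this kind is unavoidable, since otherwise $\min_Yf$ itself could serve as a constant. Third, as in the definition of the rate of convergence, boxes of all shapes are admitted. The boxes in (B2) have bounded aspect ratio, but we make no claim about algorithms that generate only finitely many shapes.

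Two questions remain on the positive side. We do not know how far the length in Theorem 9 can be reduced. We also do not know whether operations of bounded arity give cubic centered forms in every dimension near saddle points, because the proof of Theorem 9 uses convexity.
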